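\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{auxlemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\indic}{\mathbf{1}}

\title{The Price of Being Trusted:\\ Learning to Rank from the Scrolling of Rational Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A platform ranks a fixed set of items for $n$ successive users and wants the best item on top. It learns only from which ranks they inspect. Each user is Bayesian, pays for every inspection, and knows her arrival date but neither the quality of the page nor the platform's data. We study the regime in which users of a perfect ranker would stop at the first result. We show that a platform without commitment then never finishes learning. In every Nash equilibrium, the expected shortfall of the top item stays above a positive constant that does not depend on the horizon or on the platform's patience. The obstacle is strategic. If scrolling on a shuffled list is monotone in quality, commitment lowers the optimal Bayesian regret to $\Theta(\sqrt n)$, but only through recurring bad rankings. Committing to a one-bit warning as well lowers it to $\Theta(n^{1/3})$. When conversions are also logged, every equilibrium has regret $O(\log^2 n)$.
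\end{abstract}

\section{Introduction}

A search engine improves by watching people look through its results. Those people look further only when they expect to find something better than what they have already seen. The engine's training data are therefore a by-product of its own mistakes.

\citet{ma2026} makes both sides of this relationship precise. His user inspects a ranked list at a cost while learning how good the page is. Her inspection depth carries enough information to train a ranker. Yet a sufficiently accurate ranker makes her stop at the first result with probability one, an effect he calls the \emph{winner's curse}. That result concerns a ranker of given accuracy. It leaves open whether the curse limits how accurate a ranker can become.

There is a good reason to expect that it does not. The platform can always shuffle its results, and users who expect a shuffled list will scroll. A bounded amount of shuffling buys information that serves every later user. The usual logic of experimentation suggests that a patient platform will pay this price and come arbitrarily close to the right ranking.

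Our main result is that this logic fails. We place a sequence of Ma's users in front of a platform that is learning the qualities of a fixed set of items and cares about the quality of the top slot. We assume that inspection is costly enough for a perfect ranker to be trusted. The platform may use any algorithm, but users see neither its data nor its code, so it cannot commit to one. We prove that in \emph{every} Nash equilibrium, and at every date, the platform's best guess falls short of the best item by at least a constant in expectation. The same constant works for all horizons and all discount factors.

The reason is that scrolling responds to the ranking a user expects, which need not be the one she receives. Consider the last user who ever scrolls. She must expect a substantial chance of error at the top. Her session supplies only one weak observation, so a platform that is already confident has no use for it and shows her its best guess. She is therefore right to scroll only if the platform is still quite unsure. Since no data arrive after her, it stays unsure.

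We then determine what it takes to escape. With commitment, and under a monotonicity condition on scrolling, the platform can learn, but its quality cannot converge: it must relapse infinitely often. A committed warning to users improves the rate. Observing conversions removes the need for commitment. Table~\ref{tab:rates} collects the results.

\begin{table}[ht]
\caption{Bayesian regret over $n$ sessions. All rows use Assumptions~\ref{assn:gaussian}--\ref{assn:trust}. The upper bounds in the two middle rows also use Assumption~\ref{assn:learn}.}
\label{tab:rates}
\centering
\small
\begin{tabular}{llll}
\toprule
The log records & The platform commits to & Regret & Result\\
\midrule
Inspections & Nothing & $\Theta(n)$ in every equilibrium & Proposition~\ref{prop:floor}\\
Inspections & Rankings & $\Theta(\sqrt n)$ at the optimum & Proposition~\ref{prop:commit}\\
Inspections & Rankings and messages & $\Theta(n^{1/3})$ at the optimum & Proposition~\ref{prop:warning}\\
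Inspections, conversions & Nothing & $O(\log^2 n)$ in every equilibrium & Proposition~\ref{prop:conversion}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setup} describes the game and Section~\ref{sec:user} studies a single user. Section~\ref{sec:nocommit} presents the impossibility result. Sections~\ref{sec:commit} and~\ref{sec:conversion} treat commitment and conversions.

\subsection*{Related Literature}

The closest work is \citet{ma2026}. We take from it the user's search problem, the notion of trust, and the distinction between logs with and without conversions. Lemmas~\ref{lem:bounded} and~\ref{lem:trust} extend its survival region and its winner's curse to arbitrary beliefs about the ranker and arbitrary inspection orders. Online learning to rank usually holds browsing behavior fixed \citep{kveton2015}, as does much of the work on feedback loops \citep{chaney2018}.

The idea that a reliable aggregator removes the incentive to supply it with information goes back to \citet{grossman1980}. In social learning, bounded likelihood ratios lead myopic agents to stop learning \citep{bikhchandani1992,smith2000}, and search costs can have the same effect \citep{muellerfrank2016,lucier2026}. \citet{le2026} develops a related ceiling for language models. In the classical models a patient experimenter is the remedy. Learning is incomplete at a fixed discount factor \citep{rothschild1974}, but the failure fades as discounting vanishes \citep{aghion1991,smith2021}. Here an optimizing experimenter is present and the failure is uniform in its patience. Our proof combines a last-period argument with the observation that a small amount of information can be worthless \citep{radner1984}.

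Work on incentivized exploration asks how a committed platform can persuade users to try uncertain options \citep{kremer2014,che2018,mansour2020}. For independent priors under which every option can be explored, \citet{sellke2021} show that Thompson sampling is incentive compatible after a warm start of fixed length. Incentives then add only a constant to regret. In those models a user who follows the recommendation produces feedback. Ours produces feedback only when she doubts it, and Thompson sampling has linear regret. The false alarms of Section~\ref{sec:commit} adapt the hidden exploration device of \citet{mansour2020}. \citet{yin2026} combine planted errors with payments to keep reviewers of AI output attentive. \citet{gao2026} study a recommender, with and without commitment, whose consumers can verify its advice at a cost.

Once incentives are accounted for, our three sublinear rates have familiar statistical sources. They arise in choosing a fixed sample size \citep{cheng2003}, in sequential testing with paid observations \citep{chernoff1961}, and in Bayesian bandits \citep{lai1987}. Our contribution is to show which of these problems rational users force on the platform.

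\subsection*{Research Limitation}

We study one query with a fixed set of items of bounded quality. We do not cover rankers that generalize across a stream of new items. The platform is paid for the quality of its top slot. If it were paid the user's own utility, it would be indifferent about rankings that the user ignores, and our main proof would not apply.

Users are alike, know the date, and observe nothing about earlier sessions. A group of users who scroll even against a perfect ranker would violate our assumptions. Our result on messages without commitment requires a tie-breaking condition, and we leave the unrestricted case open. Finally, we have not optimized constants, and the floor we establish may be numerically small.

\section{Basic Setup}\label{sec:setup}

There are $N\ge2$ items with qualities $\theta=(\theta_1,\ldots,\theta_N)$, which nobody observes. Let $\Delta_i:=\max_j\theta_j-\theta_i$ be the \emph{shortfall} of item $i$. In each session $t=1,\ldots,n$, the platform chooses a ranking $\pi_t$, where $\pi_t(k)$ is the item at rank $k$, and a new user arrives. To her, the item at rank $k$ has relevance
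\[
x_k=\mu+\alpha_k+\eta_k,\qquad \alpha_k:=\theta_{\pi_t(k)}.
\]
Here $\mu$ is the quality of the page for her need and $\eta_k$ is a taste shock. We call $\alpha=(\alpha_1,\ldots,\alpha_N)$ the \emph{profile} of the list. In \citet{ma2026} the profile is a known vector. In our setting its distribution depends on what the platform has learned and how it uses that knowledge.

\begin{assumption}[Distributions]\label{assn:gaussian}
The vector $\theta$ has a common prior on $[0,1]^N$ whose density lies between constants $f_->0$ and $f_+<\infty$. In every session, $\mu\sim\N(0,v_0)$ and $\eta_1,\ldots,\eta_N\sim\N(0,\sigma^2)$ are drawn independently of each other and of everything else, with $v_0,\sigma>0$.
\end{assumption}

The user knows $t$ and can tell items apart only by rank. She may inspect ranks in any adaptive order, and may randomize. Inspecting rank $k$ costs $c>0$ and reveals $x_k$. When she stops, she receives the larger of her best find and an outside option $x_b$, less her inspection costs. Her \emph{belief} is the distribution of $\alpha$, and a \emph{best response} is a strategy that maximizes her expected payoff under that belief.

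We say that a strategy \emph{scrolls} if it makes a second inspection with positive probability. Gaussian densities are everywhere positive, so this property does not depend on $\alpha$.

\subsection*{The Platform's Problem}

After session $t$ the platform observes the \emph{log} $O_t$, the sequence of ranks that were inspected. For a user who reads from the top, the log is her inspection depth. A \emph{policy} chooses $\pi_t$, possibly at random, as a function of the private history $H_t:=(\pi_1,O_1,\ldots,\pi_{t-1},O_{t-1})$. Define the \emph{loss}, the \emph{regret}, and the \emph{risk} by
\[
L_t:=\E[\Delta_{\pi_t(1)}],\qquad R_n:=\sum_{t=1}^nL_t,\qquad r_t:=\E\Bigl[\min_i\E[\Delta_i\mid H_t]\Bigr].
\]
The loss measures what the platform shows and the risk measures what it knows. We have $L_t\ge r_t$, the risk is nonincreasing in $t$, and $r_1>0$ because the prior has full support.

An \emph{equilibrium} is a Nash equilibrium. Each user best responds to the distribution of $\alpha$ in her session, and the policy minimizes $R_n$ given the users' strategies. In a \emph{$D$-equilibrium}, users still best respond, and no change of policy lowers $R_n$ by more than $D\ge0$. We also consider the \emph{discounted game}, in which sessions continue forever and the platform minimizes $\sum_t\beta^tL_t$ for some $\beta\in(0,1)$.

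\subsection*{Inspection and Trust}

Two conditions bracket the inspection cost. Write $V:=v_0+\sigma^2$ and $\lambda:=\sigma^2/V$.

\begin{assumption}[Interior Solution]\label{assn:interior}
$c<\E[(\mu+\eta_1-x_b)^+]$.
\end{assumption}

\begin{assumption}[Trust]\label{assn:trust}
$c>c_0:=\lambda(1-x_b)^++2\sigma\sqrt{\log N}$.
\end{assumption}

Since $\alpha_k\ge0$, the first condition makes every best response inspect at least one item. The second ensures that a user who knows the best item is on top looks no further. It holds for any given cost once taste shocks are small enough, which is the case covered by Ma's winner's curse. We maintain Assumptions~\ref{assn:gaussian}--\ref{assn:trust} throughout. A \emph{constant} depends only on $N$, the prior, $v_0$, $\sigma$, $c$, and $x_b$. All proofs are in Appendix~\ref{app:proofs}.

\section{Scrolling as a Source of Data}\label{sec:user}

A learning platform can induce complicated beliefs, under which the user need not read from the top or follow a simple threshold. Three properties hold regardless.

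\begin{lemma}[Bounded Survival]\label{lem:bounded}
There is a constant $B>|x_b|$ such that, under any belief, a best response almost surely stops as soon as it has seen a relevance outside $[-B,B]$.
\end{lemma}

A very good draw is hard to beat, and a very bad one condemns the page. The user therefore continues only on moderate draws, and moderate draws cannot sharply separate one profile from another. Let $P_s(o\mid\alpha)$ be the probability that strategy $s$ produces the log $o$ on profile $\alpha$.

\begin{lemma}[Limited Evidence]\label{lem:evidence}
There is a constant $\Lambda\ge1$ such that every best response $s$ to any belief satisfies
\[
P_s(o\mid\alpha)\le\Lambda P_s(o\mid\alpha')\qquad\text{for all logs $o$ and all }\alpha,\alpha'\in[0,1]^N.
\]
If $s$ does not scroll, then $P_s(o\mid\alpha)$ does not depend on $\alpha$.
\end{lemma}

The third property puts a price on scrolling. Let $d_k:=\max_j\alpha_j-\alpha_k$ be the shortfall at rank $k$. Let $W:=\E[\max\{x_b,\mu+\max_j\alpha_j+\eta_1\}]-c$ be the payoff from inspecting the item of highest quality and then stopping.

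\begin{lemma}[Scrolling Requires Errors]\label{lem:trust}
There are constants $p_0,\delta\in(0,1]$ such that, under any belief:
\begin{enumerate}
\item[(a)] a strategy that starts at rank $k$ earns at most $W-p_0\E[d_k]$;
\item[(b)] a best response starts only at ranks $k$ with $p_0\E[d_k]\le\E[d_1]$;
\item[(c)] if a best response scrolls, then $\E[d_1]\ge\delta$.
\end{enumerate}
\end{lemma}

In session $t$ we have $\E[d_1]=L_t$. Thus a session that yields any information at all has loss at least $\delta$. The platform cannot buy a little scrolling with a little error.

\section{Learning without Commitment}\label{sec:nocommit}

A price of $\delta$ per informative session is negligible for a platform with a long future. Our main result shows that the platform nevertheless cannot buy what it needs.

\begin{proposition}[Learning Floor]\label{prop:floor}
Under Assumptions~\ref{assn:gaussian}--\ref{assn:trust}, an equilibrium exists for every horizon $n$ and for every discount factor $\beta$. There is a constant $\varepsilon>0$, independent of $n$ and $\beta$, such that in every equilibrium
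\[
L_t\ge r_t\ge\varepsilon\qquad\text{for all }t.
\]
In particular, $R_n\ge\varepsilon n$. More generally, every $D$-equilibrium of a finite-horizon game has $r_t\ge\varepsilon^{1+D}$ for all $t\le n$.
\end{proposition}

To see why, let $\tau$ be the last user who scrolls. Call the platform \emph{settled} at date $\tau$ if every rival of its favorite item has a posterior expected shortfall more than $\Lambda$ times the favorite's. By Lemma~\ref{lem:evidence}, the one remaining observation cannot change a settled platform's favorite. That observation is then worth exactly zero, however many sessions remain, so a settled platform puts its favorite on top. If the risk were small, the platform would nearly always be settled and its favorite would nearly always be good. By Lemma~\ref{lem:trust}, user $\tau$ would not scroll.

An infinite horizon does not help. If users scroll forever, the value of their data eventually fades. The platform then stops experimenting, and the errors that keep users scrolling must be honest ones. The last part of the proposition shows that the argument tolerates some slack: to reach regret $n^{1-a}$ for a fixed $a>0$, the platform must pass up secret gains of order at least $\log n$.

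The users bear the loss. In every session $W$ takes the same value, namely what a user would earn if the platform knew $\theta$ and put the best item first.

\begin{corollary}[User Welfare]\label{cor:welfare}
In every equilibrium, every user's expected payoff is at most $W-p_0\varepsilon$.
\end{corollary}

\subsection*{Cheap Talk}

The platform might try to tell users when it is unsure. Suppose that it attaches to each ranking a costless message from a finite set, and that the user conditions her belief on the message. A message that induces scrolling is always weakly better for the platform than one that does not, because data can be ignored. Call an equilibrium \emph{data-seeking} if, in each session, either all messages sent with positive probability induce scrolling or none does. Every equilibrium in which the platform breaks ties in favor of data has this property.

\begin{corollary}[Uncommitted Warnings]\label{cor:talk}
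In the game with messages, $r_t\ge\varepsilon$ for all $t$ in every data-seeking equilibrium.
\end{corollary}

\section{Learning with Commitment}\label{sec:commit}

Now suppose that the platform announces a policy and is bound by it. Users best respond, and for the moment there are no messages. The platform can now keep a promise to rank badly. It still cannot improve steadily toward the truth.

\begin{proposition}[Relapse]\label{prop:relapse}
Under any committed policy for an infinite sequence of sessions, either $\inf_tL_t>0$, or $L_t\ge\delta$ for infinitely many $t$. In particular, $L_t$ does not converge to zero.
\end{proposition}

This rules out algorithms that explore less as they become more confident. \emph{Thompson sampling} puts each item on top with its posterior probability of being best. \emph{Decaying greedy} puts an item with the highest posterior mean on top, except with a probability that tends to zero. Either may fill the lower ranks in any way.

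\begin{corollary}[Standard Algorithms]\label{cor:standard}
Thompson sampling and decaying greedy have regret $\Theta(n)$, even with commitment.
\end{corollary}

\subsection*{The Optimal Rate}

For a positive result, scrolling has to say something about quality. Let $Q_0$ be the distribution of $\alpha$ when the ranking is \emph{shuffled}, that is, uniformly random and independent of $\theta$. For a strategy $s$, let $p_s(z)$ be the probability of a second inspection when the first inspected item has quality $z$.

\begin{assumption}[Monotone Scrolling]\label{assn:learn}
For every best response $s$ to $Q_0$ and every $z\in[0,1]$, $p_s'(z)\ne0$.
\end{assumption}

This holds, for example, when the outside option is attractive and page quality is uncertain. A better first item then makes the user less likely to give up on the page.

\begin{lemma}[Compatibility]\label{lem:compatible}
Suppose that $x_b\ge2$ and $2\sigma\sqrt{\log N}<c<\E_{Q_0}[(\alpha_2-\alpha_1)^+]$. Then Assumptions~\ref{assn:interior}--\ref{assn:learn} hold for all sufficiently large $v_0$.
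\end{lemma}

Hence, for every $N$ and every prior allowed by Assumption~\ref{assn:gaussian}, there are parameters for which all four rows of Table~\ref{tab:rates} hold together.

\begin{proposition}[Committed Rankings]\label{prop:commit}
Every committed policy has $R_n=\Omega(\sqrt n)$. Under Assumption~\ref{assn:learn}, a policy that shuffles in sessions $1,4,9,16,\ldots$ attains $R_n=O(\sqrt n)$. Both bounds hold whichever best responses the users choose.
\end{proposition}

A fixed calendar of relapses is thus optimal up to a constant factor. The platform would like to collect more data when the top items are close and less when the winner is clear. But users do not see its data, so the dates at which they are willing to scroll cannot depend on what it has learned.

It matters that users know the date. Suppose instead that they all use one best response to the average distribution of $\alpha$ over the $n$ sessions, in the spirit of the steady state in \citet{ma2026}. If that strategy scrolls, Lemma~\ref{lem:trust} gives $R_n\ge\delta n$. If it does not, nothing is learned and $R_n\ge r_1n$. Regret is then linear even with commitment.

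\subsection*{Committed Warnings}

A committed message lets scrolling depend on the data.

\begin{proposition}[Committed Warnings]\label{prop:warning}
For any finite message set, every committed policy has $R_n=\Omega(n^{1/3})$. Under Assumption~\ref{assn:learn}, for each $n$ there is a policy with two messages and $R_n=O(n^{1/3})$. Both bounds hold whichever best responses the users choose.
\end{proposition}

The policy shows a warning and shuffles the list for as long as it cannot tell which item is best. On its own this could fail, because a late warning suggests that the leading items are nearly tied, which can remove the reason to look further. The policy therefore also raises false alarms, in which it warns and shuffles although it has already chosen an item. These keep the warned user's belief close to $Q_0$ and multiply the cost of experimentation by only a constant.

\section{Learning from Conversions}\label{sec:conversion}

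Return to the game without commitment or messages. Suppose that the log also records the user's terminal choice, which is her best inspected item or the outside option. The existence argument of Proposition~\ref{prop:floor} still applies.

\begin{proposition}[Conversions]\label{prop:conversion}
Under Assumptions~\ref{assn:gaussian}--\ref{assn:trust}, if terminal choices are logged, there is a constant $K$ such that every equilibrium with horizon $n\ge2$ has $R_n\le K\log^2n$.
\end{proposition}

A trusting user now reveals whether the top item beat her outside option. The platform can experiment on her without changing what she expects, and so it faces an ordinary bandit problem. The proof must also exclude equilibria in which many users distrust the ranking. A deviating platform could learn from those users too and then serve them well, so there can be only $O(\log^2n)$ of them.

\section{Summary}

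When rational users would trust a perfect ranker, inspection logs are informative only at dates when the ranker is expected to err. In our model, a platform without commitment cannot sustain that expectation once it knows enough. Its knowledge stays a fixed distance from the truth in every equilibrium, regardless of traffic or patience. Under monotone scrolling, the same logs support regret of order $\sqrt n$ with committed rankings and $n^{1/3}$ with committed warnings. Logging conversions gives regret $O(\log^2n)$ with no commitment.

It remains open whether reputation or unrestricted cheap talk can replace commitment, and whether a floor persists for rankers that share parameters across queries.

\appendix
\numberwithin{equation}{section}

\section{Auxiliary Lemmas and Proofs}\label{app:proofs}

Let $\phi_V$ be the $\N(0,V)$ density, and write $\E[X;A]$ for $\E[X\indic_A]$. Let $G$ be the difference between the two largest qualities. Note that $G\le\Delta_i+\Delta_j$ whenever $i\ne j$. Put $K_0:=N^2f_+\ge1$.

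\begin{auxlemma}[Near Ties]\label{lem:ties}
(a) For measurable $\psi\ge0$, we have $\sum_{i\ne j}\E[\psi(\theta_i-\theta_j);\theta_i>\theta_j]\le K_0\int_0^1\psi(u)\,du$. (b) For every event $A$, we have $\Pr(A)^2\le2K_0\E[G;A]$.
\end{auxlemma}

\begin{proof}
Each difference $\theta_i-\theta_j$ has density at most $f_+$, which gives (a). In particular $\Pr(G\le u)\le K_0u$. Hence
\[
\E[G;A]=\int_0^\infty\Pr(A\cap\{G>u\})\,du\ge\int_0^\infty(\Pr(A)-K_0u)^+du=\frac{\Pr(A)^2}{2K_0}.\qedhere
\]
\end{proof}

For a sequence of distinct ranks $o=(j_1,\ldots,j_k)$, let $s_o(y_1,\ldots,y_{k-1})$ be the probability that strategy $s$ makes these its first $k$ inspections when the first $k-1$ of them reveal $y_1,\ldots,y_{k-1}$. We identify $s$ with this family of functions, its \emph{realization plan}, and give each $s_o\in L^\infty$ the weak$^*$ topology.

\begin{auxlemma}[Strategy Space]\label{lem:space}
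The set of user strategies is convex, compact, and metrizable. For each $\alpha$, the probability of each log and the user's expected payoff are affine and continuous in $s$, and they are bounded uniformly in $(s,\alpha)$. This remains true if logs include terminal choices.
\end{auxlemma}

\begin{proof}
Plans are characterized by $s_o\ge0$, $\sum_js_{(j)}\le1$, and $\sum_js_{(o,j)}\le s_o$ almost everywhere. Ratios of successive functions recover the strategy. These constraints define a bounded, convex, weak$^*$ closed set, which is compact by the Banach--Alaoglu theorem and metrizable because $L^1$ is separable. The probability of inspecting $o$ and then stopping is $s_o-\sum_js_{(o,j)}$. Apart from the term for no inspection, each quantity in the statement is a finite sum of integrals of these differences against a Gaussian density times a function of at most linear growth. Such products have $L^1$ norms bounded uniformly in $\alpha$.
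\end{proof}

\begin{auxlemma}[Value of the Remaining Items]\label{lem:rest}
Let $X^\star:=\max\{x_b,x_1,\ldots,x_N\}$. For every rank $k$,
\[
\E[X^\star\mid\alpha,x_k]\le\max\{x_b,x_k+d_k\}+c_0.
\]
\end{auxlemma}

\begin{proof}
Given $(\alpha,x_k)$, we have $\mu=(1-\lambda)(x_k-\alpha_k)+\xi$, where $\xi$ is centered Gaussian with variance $\lambda v_0\le\sigma^2$ and is independent of $(\eta_j)_{j\ne k}$. For $j\ne k$,
\[
x_j-\xi-\eta_j\le(1-\lambda)(x_k+d_k)+\lambda\max_l\alpha_l\le\max\{x_b,x_k+d_k\}+\lambda(1-x_b)^+.
\]
The expected maximum of $N$ centered Gaussian variables with variances at most $2\sigma^2$ is at most $2\sigma\sqrt{\log N}$. Counting zero as one of the variables gives
\begin{equation}\label{eq:gaussmax}
\E\Bigl[\max\bigl\{0,\max_{j\ne k}(\xi+\eta_j)\bigr\}\Bigr]\le2\sigma\sqrt{\log N}.
\end{equation}
The two displays prove the claim.
\end{proof}

\begin{auxlemma}[Scores from Shuffled Sessions]\label{lem:score}
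Under Assumption~\ref{assn:learn}, there are constants $\kappa,\varepsilon_0>0$ and a sign $\zeta\in\{-1,1\}$ with the following property. Take $m$ independently shuffled sessions in which each user plays a best response to a belief within total variation distance $\varepsilon_0$ of $Q_0$. Let the \emph{score} $S_i$ be $\zeta$ times the number of these sessions in which item $i$ is inspected first and a second inspection follows. If $u:=\theta_i-\theta_j\ge0$ and $w\ge0$, then
\begin{equation}\label{eq:hoeffding}
\Pr(S_i-S_j\le\kappa mu-w\mid\theta)\le e^{-w^2/(2m)}.
\end{equation}
Consequently, for $z\ge0$,
\begin{equation}\label{eq:select}
\sum_{i\ne j}\E\Bigl[(\theta_i-\theta_j)^+\Pr\bigl(S_j-S_i\ge z\sqrt m\mid\theta\bigr)\Bigr]\le\frac{K_0e^{-z^2/2}}{\kappa^2m}.
\end{equation}
\end{auxlemma}

\begin{proof}
We have $p_s(z)=\int\chi_s(y)\phi_V(y-z)\,dy$, where $\chi_s:=\sum_{j\ne k}s_{(j,k)}$. The map $z\mapsto\phi_V'(\cdot-z)$ is continuous into $L^1$, so $p_s'(z)$ is jointly continuous in $(s,z)$. The best responses to $Q_0$ form a convex compact set. By Assumption~\ref{assn:learn}, there are therefore $\zeta$ and $\kappa>0$ with $\zeta p_s'(z)\ge2N\kappa$ for all these $s$ and all $z\in[0,1]$.

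If beliefs converge to $Q_0$ in total variation, expected payoffs converge uniformly in $s$ by Lemma~\ref{lem:space}. Every limit point of the corresponding best responses is then a best response to $Q_0$. By compactness, there is $\varepsilon_0>0$ such that $\zeta p_s'\ge N\kappa$ on $[0,1]$ for every best response to a belief within $\varepsilon_0$ of $Q_0$.

In a shuffled session, the first inspected item is uniformly distributed. Given $\theta$, the difference $S_i-S_j$ is thus a sum of $m$ independent variables in $[-1,1]$, each with mean $\zeta(p_s(\theta_i)-p_s(\theta_j))/N\ge\kappa u$. Hoeffding's inequality gives \eqref{eq:hoeffding}. Taking $w=\kappa mu+z\sqrt m$ bounds the probability in \eqref{eq:select} by $e^{-z^2/2}e^{-\kappa^2mu^2/2}$. Lemma~\ref{lem:ties}(a) finishes the proof.
\end{proof}

\begin{auxlemma}[Information Bound]\label{lem:information}
Fix a policy, with or without messages, and strategies for the users. Let $m(\theta)$ be the expected number, given $\theta$, of sessions up to $n$ in which the strategy that the user adopts after her message scrolls. For $0<u\le1/4$, let
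\[
\Theta_u:=\bigl\{\theta\in[0,1]^N:\ \tfrac14\le\theta_2\le\tfrac12,\ \ u\le\theta_1-\theta_2\le2u,\ \ \theta_i\le\tfrac14\text{ for }i\ge3\bigr\},
\]
which has volume $4^{1-N}u$. Then, for every $t\le n$,
\begin{equation}\label{eq:information}
L_t\ge\frac{f_-u}{2}\int_{\Theta_u}\exp\bigl(-4u^2m(\theta)/\sigma^2\bigr)\,d\theta.
\end{equation}
\end{auxlemma}

\begin{proof}
For $\theta\in\Theta_u$, obtain $\theta'$ by exchanging the first two coordinates. Given the past, the ranking, and the message, the log is a randomized function of $(x_1,\ldots,x_N)$. This vector is Gaussian with covariance at least $\sigma^2I$. The conditional Kullback--Leibler divergence between the laws of the log under $\theta$ and $\theta'$ is thus at most $\|\theta-\theta'\|_2^2/(2\sigma^2)\le4u^2/\sigma^2$. It is zero if the strategy does not scroll. By the chain rule, the divergence between the laws of the whole play is at most $4u^2m(\theta)/\sigma^2$.

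The Bretagnolle--Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $A$ \citep[Theorem 14.2]{lattimore2020}. Take $A=\{\pi_t(1)\ne1\}$. The top item has shortfall at least $u$ on $A$ under $\theta$, and on $A^c$ under $\theta'$. The exchange preserves volume and maps $\Theta_u$ to a disjoint set. Integrating over both sets gives \eqref{eq:information}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bounded}}

Suppose that $1\le k<N$ inspections have revealed $y=(y_1,\ldots,y_k)$, and let $M:=\max\{x_b,y_1,\ldots,y_k\}$. Condition also on $\alpha$. Then $\mu$ is Gaussian with variance at most $\sigma^2$ and mean $\bar\mu\le\gamma_k\sum_ly_l$, where $\gamma_k:=v_0/(\sigma^2+kv_0)$. Therefore
\[
M-\bar\mu\ge h(y)-|x_b|,\qquad h(y):=\max\{0,y_1,\ldots,y_k\}-\gamma_k\sum_ly_l.
\]
If $\max_ly_l>0$, then $h(y)\ge(1-k\gamma_k)\max_ly_l>0$. If $\max_ly_l\le0$ and $y\ne0$, then $\sum_ly_l<0$ and again $h(y)>0$. Since $h$ is continuous and positively homogeneous, $h(y)\ge a\|y\|_\infty$ for a constant $a>0$.

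With $Z$ standard normal, revealing all remaining items would raise $M$ in expectation by at most
\[
N\,\E\bigl[(1+|x_b|+\sqrt2\sigma Z-a\|y\|_\infty)^+\bigr].
\]
This bound does not involve $\alpha$, so it holds under every belief. It is below $c$ once $\|y\|_\infty$ exceeds a constant $B$, which we take larger than $|x_b|$. Stopping is then strictly better than any continuation. \qed

\subsection{Proof of Lemma~\ref{lem:evidence}}

By compactness, there is a constant $\Lambda_0\ge1$ such that, for any $k$ ranks, the joint densities of their relevances under any two profiles differ by at most a factor $\Lambda_0$ on $[-B,B]^k$. There is also a constant $p>0$ such that, under any profile and given any earlier draws in $[-B,B]$, the next draw exceeds $B$ with probability at least $p$.

The empty log has probability zero by Assumption~\ref{assn:interior}. Fix a log $o$ of length $k\ge1$, and let $\bar P(\alpha)$ be the probability that the user's inspections begin with $o$. This is the integral of $s_o$ against the density of the first $k-1$ draws. By Lemma~\ref{lem:bounded}, $s_o$ vanishes almost everywhere outside $[-B,B]^{k-1}$, so $\bar P(\alpha)\le\Lambda_0\bar P(\alpha')$. The user stops whenever the $k$th draw exceeds $B$, so $p\bar P(\alpha')\le P_s(o\mid\alpha')$. Hence
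\[
P_s(o\mid\alpha)\le\bar P(\alpha)\le(\Lambda_0/p)P_s(o\mid\alpha'),
\]
and we set $\Lambda:=\Lambda_0/p$. If $s$ does not scroll, the log is a single rank chosen before anything is observed. \qed

\subsection{Proof of Lemma~\ref{lem:trust}}

(a) Put $Y:=\max\{x_b,x_k+d_k\}-c$, so that $\E[Y]=W$. Condition on $(\alpha,x_k)$. If the user stops, she earns at most $Y-d_k\indic\{x_k>x_b\}$. If she continues, she earns at most $X^\star-2c$, whose conditional mean is at most $Y-(c-c_0)$ by Lemma~\ref{lem:rest}. Since $d_k\le1$ and $x_k\ge\mu+\eta_k$, in both cases her conditional payoff is at most
\[
Y-\min\{1,c-c_0\}\,d_k\,\indic\{\mu+\eta_k>x_b\}.
\]
Taking expectations gives (a) with $p_0:=\min\{1,c-c_0\}\Pr(\mu+\eta_1>x_b)$.

(b) Inspecting rank $1$ and stopping earns at least $W-\E[d_1]$. Compare this with (a).

(c) Let $\delta:=\min\{1,p_0(c-c_0)/\Lambda_0\}$ and suppose that $\E[d_1]<\delta$. Let $k$ be a rank at which a best response starts with positive probability. If $|x_k|>B$, she stops by Lemma~\ref{lem:bounded}. Otherwise Bayes' rule and (b) give $\E[d_k\mid x_k]\le\Lambda_0\E[d_k]<c-c_0$. By Lemma~\ref{lem:rest}, the net gain from continuing is at most $\E[d_k\mid x_k]+c_0-c<0$. So she stops almost surely. \qed

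\subsection{Proof of Proposition~\ref{prop:floor}}

\paragraph{Step 1: Existence.} Represent a policy by its realization plan, which assigns to each history and next ranking the product of the probabilities of the platform's own choices along them. These plans form a convex compact subset of a finite or countable product of intervals. The loss $L_t$ and the payoff of user $t$ are integrals over $\theta$ of finite sums of products. Each product contains one coordinate of the platform's plan and at most one factor from Lemma~\ref{lem:space} for each user up to $t$. By dominated convergence, all players' objectives are jointly continuous, including the discounted sum. Each is affine in the player's own plan.

The joint best-response correspondence therefore has a closed graph and nonempty convex values. It maps a nonempty convex compact subset of a locally convex Hausdorff space to itself. Every such correspondence has a fixed point \citep{glicksberg1952}, and a fixed point is an equilibrium.

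\paragraph{Step 2: The effect of $k$ scrolling users.} Write $\ell_i(H):=\E[\Delta_i\mid H]$. The posterior at a history of positive probability is proportional to the prior times the likelihoods of its logs. Suppose that $H'$ extends $H$ by sessions in which at most $k$ users scroll. By Lemma~\ref{lem:evidence}, the posterior at $H'$ has a density $w$ relative to the posterior at $H$ with $\sup w\le\Lambda^k\inf w$. Since $\sup w\ge1$, we obtain
\begin{gather}
\ell_i(H')\ge\Lambda^{-k}\ell_i(H),\label{eq:slow}\\
\ell_j(H)>\Lambda^k\ell_i(H)\quad\Longrightarrow\quad\ell_j(H')>\ell_i(H').\label{eq:order}
\end{gather}

\paragraph{Step 3: A deviation.} Consider a $D$-equilibrium with horizon $n$, and put $k:=1+\lfloor2D/\delta\rfloor$. If fewer than $k$ users scroll, then \eqref{eq:slow} gives $r_t\ge\Lambda^{-k}r_1$ for all $t$. Otherwise choose $\tau$ so that exactly $k$ of the users $\tau,\ldots,n$ scroll. This date is deterministic, because scrolling is a property of a strategy.

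Let $I$ minimize $\ell_i(H_\tau)$, so that $\E[\Delta_I]=r_\tau$. Define the event
\[
A:=\{\ell_j(H_\tau)>\Lambda^k\ell_I(H_\tau)\text{ for all }j\ne I\}.
\]
On $A$, \eqref{eq:order} shows that $I$ minimizes $\ell_i(H_t)$ for every $t\ge\tau$. The ranking $\pi_t$ is independent of $\theta$ given $H_t$. Hence
\[
g_t:=\E[\Delta_{\pi_t(1)}-\Delta_I;A]\ge0\qquad\text{for all }t\ge\tau.
\]
If user $t\ge\tau$ scrolls, then $L_t\ge\delta$ by Lemma~\ref{lem:trust}(c). Shortfalls lie in $[0,1]$, so in that case $g_t\ge\delta-\Pr(A^c)-r_\tau$.

Let the platform deviate by putting $I$ on top from session $\tau$ onward whenever $A$ occurs, and following its policy otherwise. This lowers regret by $\sum_{t\ge\tau}g_t$, which can be at most $D$. Therefore
\begin{equation}\label{eq:unsettled}
\Pr(A^c)+r_\tau\ge\delta-D/k\ge\delta/2.
\end{equation}

\paragraph{Step 4: An unsettled platform has high risk.} On $A^c$, some $j\ne I$ has $\ell_j(H_\tau)\le\Lambda^k\ell_I(H_\tau)$. As $G\le\Delta_I+\Delta_j$, this implies $\E[G\mid H_\tau]\le2\Lambda^k\ell_I(H_\tau)$. Lemma~\ref{lem:ties}(b) now gives $\Pr(A^c)^2\le4K_0\Lambda^kr_\tau$. Combining this with \eqref{eq:unsettled} and $r_\tau\le1$,
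\[
\delta/2\le3\sqrt{K_0\Lambda^kr_\tau},\qquad\text{so}\qquad r_\tau\ge\frac{\delta^2}{36K_0\Lambda^k}.
\]
For $t\le\tau$ we have $r_t\ge r_\tau$. For $t>\tau$, \eqref{eq:slow} gives $r_t\ge\Lambda^{-k}r_\tau$. In all cases,
\[
r_t\ge b_0\Lambda^{-2k},\qquad b_0:=\min\{r_1,\delta^2/(36K_0)\}.
\]
Set $\varepsilon:=b_0\Lambda^{-4/\delta}$. Since $2k\le(4/\delta)(1+D)$ and $b_0\le1$, we conclude that $r_t\ge\varepsilon^{1+D}$.

\paragraph{Step 5: The discounted game.} Suppose first that finitely many users scroll. Repeat Steps 3 and 4 with $D=0$ and $k=1$. The deviation now gains $\sum_{t\ge\tau}\beta^tg_t$, so every $g_t$ is zero and \eqref{eq:unsettled} still holds.

Suppose next that infinitely many users scroll, and let $r_\infty:=\lim_tr_t$. From any date $t$, the platform can put a minimizer of $\ell_i(H_t)$ on top forever and incur loss $r_t$ per session. In equilibrium this is not profitable, and every later loss is at least $r_\infty$. Thus
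\[
L_t+\frac{\beta r_\infty}{1-\beta}\le\frac{r_t}{1-\beta},
\]
and so $\limsup_tL_t\le r_\infty$. Since $L_t\ge\delta$ infinitely often, $r_t\ge r_\infty\ge\delta\ge\varepsilon$ for all $t$. \qed

\subsection{Proofs of Corollaries~\ref{cor:welfare} and~\ref{cor:talk}}

In session $t$, every rank $k$ has $\E[d_k]=\E[\Delta_{\pi_t(k)}]\ge r_t\ge\varepsilon$. The user starts at some rank, so Lemma~\ref{lem:trust}(a) gives Corollary~\ref{cor:welfare}.

For Corollary~\ref{cor:talk}, include past messages in the history. After each message sent with positive probability, the user best responds to the conditional distribution of $\alpha$, so Lemmas~\ref{lem:evidence} and~\ref{lem:trust} apply. Say that user $t$ scrolls if all such messages induce scrolling. Averaging Lemma~\ref{lem:trust}(c) over messages then gives $L_t\ge\delta$. In a data-seeking equilibrium, every other user's log is uninformative. Steps 2--5 above apply unchanged, with the deviating platform sending any message. \qed

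\subsection{Proofs of Proposition~\ref{prop:relapse} and Corollary~\ref{cor:standard}}

Without messages, $m(\theta)$ equals the number $m$ of scrolling users up to $n$ and does not depend on $\theta$. Taking $u=1/(4\sqrt{m+1})$ in \eqref{eq:information} gives a constant $b_1>0$ such that
\begin{equation}\label{eq:fixedsample}
L_t\ge\frac{b_1}{m+1}\qquad\text{for all }t\le n.
\end{equation}
If finitely many users ever scroll, this shows that $\inf_tL_t>0$. If infinitely many do, Lemma~\ref{lem:trust}(c) gives $L_t\ge\delta$ infinitely often. This proves the proposition.

For the corollary, let $I_t$ minimize $\ell_i(H_t)$. Thompson sampling departs from $I_t$ with probability $\Pr(\Delta_{I_t}>0)$. On the event $\{\Delta_{I_t}>0\}$ we have $G\le\Delta_{I_t}$, so Lemma~\ref{lem:ties}(b) bounds this probability by $\sqrt{2K_0r_t}$. Hence $L_t\le r_t+\sqrt{2K_0r_t}$. For decaying greedy, $L_t\le r_t+o(1)$. In either case $r_t\to0$ would imply $L_t\to0$, which is impossible. Thus $\lim_tr_t>0$ and regret is linear. \qed

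\subsection{Proof of Lemma~\ref{lem:compatible}}

Assumption~\ref{assn:trust} holds because $(1-x_b)^+=0$. Assumption~\ref{assn:interior} holds for large $v_0$ because its right side diverges. Let $s$ be a best response to $Q_0$, and suppose that its first inspection reveals $x_k=y$.

If $y\le1$, then in the notation of Lemma~\ref{lem:rest} every other relevance satisfies $x_j\le2+\xi+\eta_j$. Since $x_b\ge2$, \eqref{eq:gaussmax} shows that the expected improvement is below $c$. So $\chi_s=0$ almost everywhere on $(-\infty,1]$.

If $y\in[x_b,x_b+1]$ and $j\ne k$, Jensen's inequality gives
\[
\E[(x_j-y)^+\mid\alpha,x_k=y]\ge(\alpha_j-\alpha_k)^+-\lambda(x_b+1).
\]
As $v_0\to\infty$, we have $\lambda\to0$, and the posterior density of $\alpha$ relative to $Q_0$ tends to one uniformly in $\alpha$ and in these $y$. The law $Q_0$ is exchangeable. For large $v_0$, a second inspection is therefore worth strictly more than $c$, and $\chi_s=1$ almost everywhere on $[x_b,x_b+1]$. It follows that, for $z\in[0,1]$,
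\[
p_s'(z)=\frac1V\int_1^\infty\chi_s(y)(y-z)\phi_V(y-z)\,dy>0.
\]
This is Assumption~\ref{assn:learn}. \qed

\subsection{Proof of Proposition~\ref{prop:commit}}

If $m$ of the $n$ users scroll, then $R_n\ge\delta m$ by Lemma~\ref{lem:trust}(c). Together with \eqref{eq:fixedsample}, this gives $R_n(1+R_n/\delta)\ge b_1n$, so $R_n=\Omega(\sqrt n)$.

For the upper bound, shuffle when $t$ is a perfect square. Users at those dates have belief $Q_0$. At any other date, put on top an item with the highest score in the $\lfloor\sqrt t\rfloor$ shuffled sessions so far. Its score is at least that of the best item. By \eqref{eq:select} with $z=0$, its expected shortfall is at most $K_0/(\kappa^2\lfloor\sqrt t\rfloor)$. Each shuffled session loses at most one. Summing over $t\le n$ gives $R_n=O(\sqrt n)$. \qed

\subsection{Proof of Proposition~\ref{prop:warning}}

\paragraph{Step 1: Lower bound.} Applying Lemma~\ref{lem:trust}(c) after each message gives $R_n\ge\delta\E[m(\theta)]$. The average of $m(\theta)$ over $\Theta_u$ is therefore at most $4^{N-1}R_n/(\delta f_-u)$. By \eqref{eq:information} and Jensen's inequality, $R_n\ge b_2nu^2e^{-b_3uR_n}$ for constants $b_2,b_3>0$. Taking $u=1/(4(1+R_n))$ gives $R_n(1+R_n)^2=\Omega(n)$, so $R_n=\Omega(n^{1/3})$.

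\paragraph{Step 2: The policy.} Let $\bar k:=\lceil\frac13\log_2n\rceil$. For $k=1,\ldots,\bar k$, phase $k$ consists of $4^k$ sessions. The phases have total length $O(n^{2/3})$, so we may assume that they fit within the horizon. Define
\[
z_k:=\sqrt{5(\bar k-k+1)},\qquad a_1:=1,\qquad a_{k+1}:=\frac{5K_0z_k}{\kappa2^k},\qquad q_k:=\min\{1,a_k/\varepsilon_0\}.
\]
The platform is \emph{active} until it adopts an item. At the start of phase $k$ it tosses an independent coin that shows heads with probability $q_k$. If it is active or the coin shows heads, it displays the warning and shuffles independently in every session of the phase. Otherwise it displays no warning and puts the adopted item on top.

At the end of phase $k$, an active platform computes scores from that phase alone. It adopts an item whose score exceeds all others by more than $2^kz_k$, if there is one. If it is still active after phase $\bar k$, it adopts an item with the highest score in that phase. After the last phase, the adopted item is always on top.

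\paragraph{Step 3: Warned users keep scrolling.} We show by induction that the platform is active in phase $k$ with probability at most $a_k$. This is clear for $k=1$. Suppose it holds for $k$. Given heads, the profile has law $Q_0$. Given a warning, the probability of tails is zero if $q_k=1$, and at most $a_k/q_k=\varepsilon_0$ otherwise. Hence a warned user's belief is within $\varepsilon_0$ of $Q_0$, and \eqref{eq:hoeffding} holds in phase $k$ conditional on $\theta$ and on being active.

To remain active, the best item $i$ must have $S_i-S_j\le2^kz_k$ for some $j\ne i$. When $u=\theta_i-\theta_j\ge2z_k/(\kappa2^k)$, \eqref{eq:hoeffding} bounds the probability of this by $\exp(-\kappa^24^ku^2/8)$. By Lemma~\ref{lem:ties}(a), the probability of remaining active is at most
\[
K_0\,\frac{2z_k+\sqrt{2\pi}}{\kappa2^k}\le a_{k+1}.
\]

\paragraph{Step 4: Regret.} Regret is at most the expected number of warned sessions plus $n$ times the expected shortfall of the adopted item. The first term is at most
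\[
\sum_{k\le\bar k}4^k(a_k+q_k)=O\Bigl(\sum_{k\le\bar k}2^k\sqrt{\bar k-k+2}\Bigr)=O(2^{\bar k}).
\]
For the second, apply \eqref{eq:select} with $z=z_k$ in each phase, and with $z=0$ for the final forced adoption. Since $e^{-z_k^2/2}\le8^{k-\bar k}$ and $n\le8^{\bar k}$, this term is at most
\[
\frac{K_0n}{\kappa^2}\Bigl(\sum_{k\le\bar k}4^{-k}8^{k-\bar k}+4^{-\bar k}\Bigr)\le\frac{K_0}{\kappa^2}\Bigl(\sum_{k\le\bar k}2^k+2^{\bar k}\Bigr).
\]
Both terms are $O(2^{\bar k})=O(n^{1/3})$. \qed

\subsection{Proof of Proposition~\ref{prop:conversion}}

Fix an equilibrium and put $\delta':=\min\{\delta,p_0\E[G]/2\}$. Call session $t$ \emph{regular} if $L_t<\delta'$. The number $m$ of irregular sessions satisfies $\delta'm\le R_n$. We construct a deviation that treats the two kinds of session separately. The users' strategies remain fixed.

\paragraph{Step 1: Regular sessions.} In a regular session, every rank $k\ne1$ has $\E[d_k]\ge\E[G]-L_t>\E[G]/2>L_t/p_0$. By Lemma~\ref{lem:trust}(b) and (c), the user inspects rank $1$ and stops. If item $i$ is on top, she chooses it with probability $F(\theta_i)$, where $F(z):=\Pr(\mu+\eta_1+z>x_b)$. On $[0,1]$ we have $F'\ge b_4$ for a constant $b_4>0$.

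In these sessions, let the deviation choose the top item by the UCB1 algorithm, with conversions as rewards. For rewards in $[0,1]$ and at most $n$ rounds, UCB1 plays an arm whose mean is $g>0$ below the best at most $8g^{-2}\log n+1+\pi^2/3$ times in expectation \citep[proof of Theorem 1]{auer2002}. By Lemma~\ref{lem:ties}(a), the total loss in regular sessions is at most
\[
K_0\int_0^1\min\Bigl\{nu,\ \frac{8\log n}{b_4^2u}+5\Bigr\}\,du=O(\log^2n).
\]

\paragraph{Step 2: A test that works for any best response.} Let $s$ be a best response to any belief, and suppose that the first inspected item has quality $z$. The user stops at once and takes the item, or stops at once and takes the outside option, with respective probabilities
\[
F_+(z):=\int_{x_b}^\infty(1-\chi_s(y))\phi_V(y-z)\,dy,\qquad F_-(z):=\int_{-\infty}^{x_b}(1-\chi_s(y))\phi_V(y-z)\,dy.
\]
Let $p_1>0$ bound the $\N(z,V)$ probabilities of $(B,\infty)$ and $(-\infty,-B)$ from below for $z\in[0,1]$. By Lemma~\ref{lem:bounded}, $\chi_s=0$ almost everywhere on these tails, so $p_1\le F_\pm\le1$.

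Normalize the two integrands to probability densities, with means $\bar y_+$ and $\bar y_-$. Then $\bar y_+\ge x_b+p_1(B-x_b)$ and $\bar y_-\le x_b$, so
\[
\frac{d}{dz}\log\frac{F_+(z)}{F_-(z)}=\frac{\bar y_+-\bar y_-}{V}\ge b_5:=\frac{p_1(B-x_b)}{V}>0.
\]
For $z,z'\in[0,1]$, both ratios $F_\pm(z)/F_\pm(z')$ are at least $p_1$. It follows that $F_+(z)/F_+(z')-F_-(z)/F_-(z')$ has the sign of $z-z'$ and absolute value at least $p_1b_5|z-z'|$.

In a shuffled session, define $Y_{i,z'}$ to be $1/F_+(z')$ if only item $i$ is inspected and it is chosen, $-1/F_-(z')$ if only item $i$ is inspected and the outside option is chosen, and zero otherwise. Then $|Y_{i,z'}|\le1/p_1$. Given $\theta$, its mean has the sign of $\theta_i-z'$ and absolute value at least $p_1b_5|\theta_i-z'|/N$.

\paragraph{Step 3: Irregular sessions.} Let $h:=1/\lceil12/\delta'\rceil$ and consider the grid $\{0,h,2h,\ldots,1\}$. Let the deviation shuffle in the first $m_0$ irregular sessions, or in all of them if there are fewer. Sum $Y_{i,z'}$ over these sessions, using each user's own functions $F_\pm$. By Hoeffding's inequality and a union bound, a constant $m_0$ suffices for the following event to have probability at least $1-\delta'/4$: the sum has the sign of $\theta_i-z'$ for every item $i$ and every grid point $z'$ with $|\theta_i-z'|\ge h$.

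Estimate $\theta_i$ by the largest grid point with a positive sum, or by zero if there is none. On that event, each estimate lies in $[\theta_i-2h,\theta_i+h]$. An item with the largest estimate thus has expected shortfall at most $3h+\delta'/4\le\delta'/2$. The deviation puts it on top in all remaining irregular sessions.

\paragraph{Step 4: Conclusion.} The deviation is not profitable, so
\[
R_n\le O(\log^2n)+m_0+\delta'm/2\le O(\log^2n)+m_0+R_n/2.
\]
Rearranging gives $R_n=O(\log^2n)$, with a constant that does not depend on the equilibrium. \qed

\end{document}
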